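# ITERATED-LOGARITHM REGRET IN SEQUENTIAL CONTROL PROBLEMS WITH PRECEDENCE RELATIONS AND RECURRING JOBS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manager passes irreversibly through a sequence of phases, each offering several projects whose Markovian rewards depend on an unknown parameter. Chan, Fuh and Hu found the optimal logarithmic regret when each phase is the only optimal one for some parameter value. We ask what a second chance is worth: what happens when a project, or an equally good one, may be offered again later? We attach to every such problem a combinatorial depth $d\in\{0,1,\ldots,\infty\}$. For a finite parameter space, the optimal regret over $N$ steps has the order of the $d$-fold iterated logarithm of $N$, and no other order occurs. For a compact parameter space this holds up to a factor that grows arbitrarily slowly. When the first phase identifies the parameter, we give a lower bound for the leading constant. One strategy attains it at all parameter values if the parameter space is finite or every project is informative. As an application, we determine the value of being allowed to return $r$ times to earlier phases.

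*AMS 2000 subject classifications.* Primary 62L05; secondary 62L10.

## 1. Introduction

Suppose that $N$ units of processing time are to be shared among jobs arranged in $I$ ordered groups. The jobs of the current group may be processed in any order, but a group that has been left cannot be entered again. Rewards depend on an unknown parameter $\theta$. Chan, Fuh and Hu (2007), henceforth CFH, showed that the optimal regret is asymptotically a multiple of $\log N$, and computed the multiple by a linear program.

Their first assumption requires each group to contain all the optimal jobs for some value of $\theta$. This excludes a seasonal project that comes back, a fallback option offered at both ends of the schedule, and a manager who may reopen earlier phases a few times. In these problems, leaving an optimal group too early is a mistake that can be repaired, but only a limited number of times. We determine what such repairs are worth. There are three main findings.

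* The order of the optimal regret is $\log^{(d)}N$, the $d$-fold iterated logarithm. The depth $d$ depends only on which jobs are optimal and which information numbers vanish. Every value of $d$ occurs, and no identifiability assumption is needed.
* The leading constant is the value of an explicit minimization problem. The strategy that attains it has no estimation stage and uses a single inequality for all its decisions.
* If all jobs are informative and $r=q(I-1)+s$ returns are allowed, with $0\le s\le I-2$, then $d=r+q+1$. The constant comes from the linear program of CFH with its first $s$ inequalities deleted.

The lower-bound approach goes back to Lai and Robbins (1985). It was extended to dependent jobs by Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997), and to order constraints by Hu and Wei (1989), Fuh and Hu (2000), CFH, and Chan, Fuh and Hu (2006). The lower bounds in these papers are on the scale $\log N$.

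The closest result on a smaller scale is due to Cheung, Simchi-Levi and Wang (2017). They study pricing with finitely many demand functions, all distinguishable at each candidate optimal price, and obtain the order $\log^{(m)}N$ when $m$ price changes are allowed. For two jobs, a limit on changes is the same as an alternating list of groups, so the order in that special case is essentially theirs. Here we obtain exact constants, allow infinite parameter spaces and Markovian rewards, and classify all patterns of uninformative jobs. The underlying mechanism, in which a rare error justifies an exponentially expensive correction, is older in feedback communication; see Gallager and Nakiboğlu (2010). A quotient and a remainder also govern the polynomial worst-case regret under a switching budget (Simchi-Levi and Xu, 2019).

Section 2 defines the model and its depth. Section 3 states the lower bound, and Section 4 constructs the strategies. Examples are in Section 5, the proof of efficiency is in Section 6, and the remaining proofs are in the Appendix.

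## 2. Preliminaries

### 2.1 The scheduling problem

There are $\mathcal U$ jobs. Job $a$ belongs to group $i(a)\in\{1,\ldots,I\}$, and $a\preceq b$ means $i(a)\le i(b)$. Successive processing of $a$ reveals a Markov chain $X_{a0},X_{a1},\ldots$ on a countably generated state space. The initial state is seen together with the first observation $X_{a1}$.

The chain has transition density $p_a(x,y;\theta)$ with respect to a $\sigma$-finite measure $Q$, an initial density $\nu_a$ free of $\theta$, and stationary law $\pi_a^\theta$. Different jobs have independent chains. A project offered in several phases is represented by several jobs with the same law.

A strategy selects jobs $\phi_1\preceq\cdots\preceq\phi_N$, each on the basis of earlier observations. It may be randomized and may depend on $N$. Let $T_t(a)$ be the number of times $a$ is selected in the first $t$ steps.

### 2.2 The objective function

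Let $\mu_a(\theta)$ be the stationary mean reward of $a$, and let $\Delta_a(\theta)=\max_b\mu_b(\theta)-\mu_a(\theta)$. Job $a$ is *optimal* under $\theta$ if $\Delta_a(\theta)=0$, and *inferior* otherwise. As in CFH, the regret is
$$R_N(\theta)=\sum_a\Delta_a(\theta)E_\theta T_N(a).\tag{2.1}$$
We write $\log^{(0)}N=N$, $\log^{(k+1)}N=\log\log^{(k)}N$ and $\log^{(\infty)}N=1$.

### 2.3 The assumptions

Define the log likelihood ratio
$$\ell_a(n;\theta,\lambda)=\sum_{t=1}^n\log\frac{p_a(X_{a(t-1)},X_{at};\theta)}{p_a(X_{a(t-1)},X_{at};\lambda)},$$
and let $I_a(\theta,\lambda)$ be the stationary mean of one summand under $\theta$. The following conditions are in force throughout.

**C1.** The parameter space $\Theta$ is a compact, possibly finite, subset of Euclidean space, and each $\mu_a$ is continuous.

**C2.** Each $p_a(x,y;\theta)$ is positive and continuous in $\theta$, and each $I_a(\theta,\lambda)$ is finite.

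**C3.** There are $K<\infty$, $\rho<1$ and functions $V_a\ge1$ with $\int V_a\nu_a\,dQ<\infty$ such that, for all $\theta$, $x$ and $n\ge1$,
$$\pi_a^\theta V_a\le K,\qquad \sup_{|f|\le V_a}\big|E_\theta[f(X_{an})\mid X_{a0}=x]-\pi_a^\theta f\big|\le K\rho^nV_a(x).$$

Condition C3 takes the place of the recurrence and drift conditions of CFH. For independent rewards it holds with $V_a=1$.

By positivity, $I_a(\theta,\lambda)=0$ exactly when the two transition densities agree almost everywhere. This is an equivalence relation, and equivalent parameters give the chain of $a$ the same law. The strong law for positive Harris chains (Meyn and Tweedie, 1993, Theorem 17.0.1) gives
$$\ell_a(n;\theta,\lambda)/n\to I_a(\theta,\lambda)\qquad P_\theta\text{-a.s.}\tag{2.2}$$

Two further conditions are used only where stated. The first is the identifiability assumption of CFH, and the second strengthens it.

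**C4.** $\sum_{a:\,i(a)=1}I_a(\theta,\lambda)>0$ whenever $\theta\ne\lambda$.

**C5.** Each $I_a$ is continuous on $\Theta\times\Theta$ and positive off the diagonal.

### 2.4 Ladders

**Definition.** A *ladder* $(w,h)$ assigns to every job $a$ a *witness* $w_a\in\Theta$ with $\Delta_a(w_a)>0$, and a *level* $h(a)\in\{0,1,\ldots\}$, so that
$$a\preceq b\ \text{ and }\ I_a(w_a,w_b)>0\quad\Longrightarrow\quad h(a)<h(b).\tag{2.3}$$
Its height is $\max_a h(a)$. The *depth* $d$ of the problem is the least height of a ladder, with $d=\infty$ if there is none. A ladder of height $d$ is *minimal*.

The witness $w_b$ is a reason not to stay long with job $b$. Suppose that each job behaves as its own witness predicts. Then (2.3) says that, while $b$ is still available, only jobs on lower levels can have produced evidence against $w_b$. In particular,
$$h(b)=0\quad\Longrightarrow\quad I_a(w_a,w_b)=0\ \text{ for all }a\preceq b.\tag{2.4}$$
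Under C4 it follows that all jobs on level 0 have the same witness. We call it the *root* of the ladder.

Let $1\le d<\infty$. A minimal ladder occupies every level from 0 to $d$, since an empty level could be removed. For such a ladder and a vector $\mathbf z=(z_a)\ge0$, put
$$H(\mathbf z;w,h)=\max_{b:\,h(b)=1}\ \sum_{a\preceq b,\ h(a)=0}z_aI_a(w_a,w_b).\tag{2.5}$$
If $\mathbf 1$ is the vector of ones, then
$$H(\mathbf 1;w,h)>0,\tag{2.6}$$
because otherwise levels 0 and 1 could be merged.

**Example 1: Three kinds of project.** Let $\Theta=\{-1,2\}$. Projects A, B and C have independent normal rewards with variance 1 and means $\theta$, $-\theta$ and 1. Suppose that the schedule contains A and at least one of B and C.

The witness of A must be $-1$, and that of B or C must be 2. Hence each A lies below every B or C in the same or a later group, and each B lies below every A in the same or a later group. With one job per group we obtain the following depths.

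| Schedule | $d$ |
|---|---|
| C, A | 0 |
| A, C, A, C, … | 1 |
| A, B, A | 2 |
| A, C, A, B, A, C | 3 |
| A, B, A, B, … ($I$ groups) | $I-1$ |

If one group contains both A and B, then $d=\infty$. The second line shows that repetition alone need not lower the order of the regret. The optimal job C cannot distinguish $-1$ from 2, which is the bad-set obstruction of Agrawal et al. (1989).

## 3. A lower bound for the regret

From now on $L=\log^{(d)}N$. For $1\le d<\infty$, call a strategy *uniformly good at depth $d$* if
$$R_N(\theta)=o(e^{\alpha L})\qquad\text{for all }\alpha>0\text{ and }\theta\in\Theta.\tag{3.1}$$
For $d=1$ this is the usual definition. Every strategy whose regret is $O(L)$ at each $\theta$ satisfies it.

**Theorem 1.** *Assume C1–C3 and $d<\infty$.*

(a) *There are a finite set $\Theta_0\subset\Theta$ and $c>0$ such that every strategy satisfies*
$$\liminf_{N\to\infty}\ \max_{\theta\in\Theta_0}R_N(\theta)/L\ge c.$$

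(b) *Assume also C4 and $d\ge1$. Every strategy satisfying (3.1) has $\liminf_N R_N(\theta)/L\ge z(\theta)$ for all $\theta$, where $z(\theta)\in[0,\infty]$ is the value of the following problem:*
$$\begin{aligned}&\text{minimize }\ \sum_a\Delta_a(\theta)z_a\ \text{ over }\mathbf z\ge0,\\ &\text{subject to }\ H(\mathbf z;w,h)\ge1\ \text{ for every minimal ladder with root }\theta.\end{aligned}\tag{3.2}$$

To compare with CFH, suppose that the first optimal job for $\theta$ is in group $\ell$. Suppose that all optimal jobs for $\lambda$ are in group $k<\ell$. Put groups $1,\ldots,k$ on level 0 with witness $\theta$, and the others on level 1 with witness $\lambda$. This is a ladder, so the nonredundancy assumption of CFH forces $d\le1$ when $I\ge2$. For $d=1$, its constraint $\sum_{i(a)\le k}z_aI_a(\theta,\lambda)\ge1$ is the first inequality of their Lemma 1.

When every job is informative, the depth is easy to compute and (3.2) is a linear program. Call a set of consecutive groups an *inferior interval* if, under some parameter value, all its jobs are inferior.

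**Proposition 1.** *Assume C5. Then $d+1$ is the least number of inferior intervals that partition $\{1,\ldots,I\}$, and is infinite if there is no such partition.*

*If $1\le d<\infty$, let $m$ be the least integer such that $\{m+1,\ldots,I\}$ can be partitioned into $d-1$ inferior intervals, with $m=I$ when $d=1$. Then every parameter value has an optimal job in the first $m$ groups. For $k<m$, let $\Lambda_k$ be the set of parameter values with no optimal job in groups $k+1,\ldots,m$. If the first optimal job for $\theta$ is in group $\ell$, the constraints of (3.2) are*
$$\inf_{\lambda\in\Lambda_k}\ \sum_{i(a)\le k}z_aI_a(\theta,\lambda)\ge1,\qquad k=1,\ldots,\ell-1,\tag{3.3}$$
*where a constraint with $\Lambda_k=\emptyset$ is omitted.*

Thus the groups after $m$ affect the number of logarithms, while the first $m$ groups determine the constant.

Theorem 1 rests on the next lemma. For a ladder $(w,h)$, let $P_w$ be the law under which the chain of each job $a$ has parameter $w_a$. This law usually lies outside the model. Write $\mathbf T_N=(T_N(a))$.

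**Lemma 1.** *Let $1\le d<\infty$, let $(w,h)$ be a minimal ladder, and let $0<\delta<1$. Along any sequence of horizons on which $R_N(w_a)=o(e^{\alpha L})$ for all $a$ and all $\alpha>0$,*
$$P_w\{H(\mathbf T_N;w,h)\le(1-\delta)L\}\to0.$$

The three results of this section are proved in the Appendix.

## 4. Construction of asymptotically efficient strategies

### 4.1 Outline of the construction

Suppose that job $a$ is inferior under $\lambda$, and that the data so far are of a kind having probability about $1/U$ under $\lambda$. Processing $a$ another $U$ times then adds about a constant to $R_N(\lambda)$. We therefore let each $\lambda$ grant to each of its inferior jobs a fixed allowance, plus an amount equal to the current evidence against $\lambda$. A group is left when all its jobs have used up an allowance. The comparison of a logarithmic sample size with an empirical divergence is borrowed from the index of Honda and Takemura (2015).

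The regret of this rule is easy to bound as long as it does not run out of groups. The main point is that running out produces a ladder, along which the sample sizes form a tower of exponentials.

### 4.2 The test statistics

The following statistics are a version, for general Markov chains, of the exponentiated empirical divergence in the test of Hoeffding (1965). They are constructed in Section 7.4.

**Lemma 2.** *For each job $a$ there are functions $U_a(n;\lambda)\in[1,\infty]$ of $X_{a0},\ldots,X_{an}$, with $U_a(0;\lambda)=1$, having the following properties.*

(a) *$E_\lambda\sup_nU_a(n;\lambda)\le2$ for every $\lambda$.*

(b) *Let $n_k\to\infty$, $\theta_k\to\theta$ and $\lambda_k\to\lambda$. For each $k$, evaluate the statistics on an arbitrary sample path. If $\log U_a(n_k;\theta_k)=o(n_k)$, then*
$$\liminf_{k\to\infty} n_k^{-1}\log U_a(n_k;\lambda_k)\ge I_a(\theta,\lambda).$$

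Part (b) is deterministic: any data that fit $\theta$ refute $\lambda$ at the full information rate.

### 4.3 The strategy

Choose $0<\varepsilon\le1$, a number $M>0$, and lower semicontinuous functions $y_a:\Theta\to[\varepsilon,\infty)$. Let $n_b$ be the current sample size of job $b$. Say that $\lambda$ *blocks* job $a$ if
$$\Delta_a(\lambda)\ge\varepsilon\quad\text{and}\quad n_a\ \ge\ y_a(\lambda)M+\prod_bU_b(n_b;\lambda).\tag{4.1}$$
Blocking is checked afresh after every observation. The strategy $\phi^*(\varepsilon,\mathbf y,M)$ begins in group 1.

1. *Processing.* If the current group has a job that no parameter value blocks, process the first such job once.
2. *Moving on.* If all jobs of the current group are blocked, enter the next group.
3. *Termination.* Stop after $N$ observations. If the current group is the last and all its jobs are blocked, the strategy has *run out*. Any remaining time is then spent arbitrarily in that group.

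**Theorem 2.** *Assume C1–C3 and $d\ge1$. Each of the following conclusions holds for $\phi^*$ with a suitable choice of $(\varepsilon,\mathbf y,M)$, which may depend on $N$ but not on the true parameter.*

(a) *If $\Theta$ is finite, then $\max_\theta R_N(\theta)=O(L)$. If also $d=\infty$, the choice need not depend on $N$.*

(b) *For compact $\Theta$ and any prescribed $\omega_N\to\infty$, we have $R_N(\theta)=O(\omega_NL)$ for every $\theta$.*

(c) *Assume C4 and $d<\infty$. Suppose that $\Theta$ is finite, or that C5 holds, or that (3.2) has solutions $\mathbf z(\theta)$ whose coordinates are lower semicontinuous on $\Theta$. Then*
$$\lim_{N\to\infty}R_N(\theta)/\log^{(d)}N=z(\theta)<\infty\qquad\text{for every }\theta\in\Theta.\tag{4.2}$$

**Remark 1.** By Theorems 1(a) and 2(a), the minimax regret of a finite model has exactly one of the orders
$$N,\quad \log N,\quad \log\log N,\quad \log\log\log N,\quad\ldots,$$
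or is bounded. Under C4 and $1\le d<\infty$, it is asymptotic to $\max_\theta z(\theta)\log^{(d)}N$.

**Remark 2.** For compact $\Theta$, strategies that are uniformly good in the usual sense exist if and only if $d\ge1$.

**Remark 3.** We do not claim (4.2) for every infinite $\Theta$ satisfying C4. Outside the cases listed in (c), our general upper bound is (b).

## 5. Examples

**Example 2: Two seasonal projects.** Let $\Theta=[-1,1]$, and let there be $I\ge2$ phases with one job each. Rewards are independent $N(\theta,1)$ in odd phases and $N(-\theta,1)$ in even phases.

The inferior intervals are the single phases. Hence $d=I-1$, $m=2$ and $\Lambda_1=(0,1]$. For $\theta<0$, the only constraint is $z_1\theta^2/2\ge1$, and $\Delta_1(\theta)=2|\theta|$. The optimal regret is therefore
$$R_N(\theta)\sim\frac4{|\theta|}\log^{(I-1)}N\quad(\theta<0),\qquad R_N(\theta)=o(\log^{(I-1)}N)\quad(\theta\ge0).$$

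Ties matter even when $d=1$. Take $I=2$ and $\Theta=\{-1,0,1\}$. Then $\Lambda_1=\{1\}$ and $z(-1)=1$. Including the tie $\lambda=0$ in the constraint would give 4. Thus the constraints must in general be taken over the sets $\Theta_k^*$ of Lemma 1 of CFH, which exclude ties with later groups, and not over the larger sets $\Theta_k$ displayed in their Theorem 1.

**Example 3: Multi-phase project management with rework.** Consider $I\ge2$ groups with independent rewards, and allow the manager to move back to an earlier group at most $r$ times. This is the same as the irreversible problem in which the list of groups is written $r+1$ times in succession.

**Corollary 1.** *Assume C1, C2 and C5, and suppose that each of the original groups contains all the optimal jobs for some parameter value. Write $r=q(I-1)+s$ with $0\le s\le I-2$. Then $d=r+q+1$, and the optimal regret among strategies satisfying (3.1) is*
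$$[z(\theta)+o(1)]\log^{(r+q+1)}N.$$
*If the first optimal job for $\theta$ is in group $\ell$, then $z(\theta)$ is the minimum of $\sum_{i(a)<\ell}\Delta_a(\theta)z_a$ over $\mathbf z\ge0$ subject to*
$$\sum_{i(a)\le k}z_aI_a(\theta,\lambda)\ge1$$
*for all $s<k<\ell$ and all $\lambda$ whose optimal jobs all lie in groups $s+1,\ldots,k$.*

*Proof.* An interval of the repeated list is inferior exactly when its length is at most $I-1$. Proposition 1 gives
$$d+1=\Big\lceil\frac{(r+1)I}{I-1}\Big\rceil=r+q+2,\qquad m=(r+1)I-(d-1)(I-1)=I+s.$$
For $k\le s$, the interval $\{k+1,\ldots,m\}$ contains a copy of every group, so $\Lambda_k=\emptyset$. For $s<k<I$, it omits exactly the groups $s+1,\ldots,k$. Now apply Theorems 1(b) and 2(c). $\Box$

Each additional return thus adds one logarithm and deletes one inequality. The exception is every $(I-1)$th return, which adds two logarithms and restores the full program.

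Consider the research and development model in Example 3 of CFH, with one project type and no redundant phase. The reward in phase $i$ is normal, with mean $\alpha t_i^2/(e^{t_i\beta}-1)$ and standard deviation $1/(e^{t_i\beta}-1)$. Each phase identifies $(\alpha,\beta)$, so C5 holds. With three phases, permission to return 0, 1, 2 or 3 times gives regret of order $\log N$, $\log^{(2)}N$, $\log^{(4)}N$ or $\log^{(5)}N$, respectively.

## 6. Proof of asymptotic efficiency

Fix $\varepsilon$ and $\mathbf y$, and run $\phi^*$ without a horizon. Let $\tau(M)$ be the least total sample size, over all sample paths, at which it runs out. Put $\tau(M)=\infty$ if it never does.

Suppose that $\tau(M)>N$ and $\Delta_a(\theta)\ge\varepsilon$. Job $a$ is then processed only when $\theta$ does not block it, so
$$T_N(a)\le y_a(\theta)M+1+\prod_b\sup_nU_b(n;\theta).$$
By Lemma 2(a) and the independence of the chains,
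$$E_\theta T_N(a)\le y_a(\theta)M+1+2^{\mathcal U}.\tag{6.1}$$

It remains to bound $\tau(M)$ from below. Call $(w,h)$ an *$\varepsilon$-ladder* if it is a ladder and $\Delta_a(w_a)\ge\varepsilon$ for all $a$. Write $\mathbf y(w)=(y_a(w_a))$.

**Lemma 3.** *If $d=\infty$, then $\tau(M)=\infty$ for all large $M$. If $1\le d<\infty$, let*
$$\kappa=\liminf_{M\to\infty}M^{-1}\log^{(d)}\tau(M).$$
*Then either $\kappa=\infty$, or $\kappa\ge H(\mathbf y(w);w,h)$ for some minimal $\varepsilon$-ladder. In particular, $\kappa>0$.*

*Proof.* Consider a sequence $M\to\infty$ along which $\tau(M)<\infty$. If there is none, there is nothing to prove. When $d<\infty$, we may assume that $\kappa<\infty$ and that the sequence attains $\kappa$. For each $M$, choose a path that runs out after $\tau(M)$ observations, and let $n_a$ be the final sample sizes.

Let $w_b^M$ be a parameter value that blocks $b$ at the moment its group is exhausted. At that moment every job $a\preceq b$ has its final sample size, and later jobs are untouched. Hence
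$$n_b\ge y_b(w_b^M)M+\prod_{a\preceq b}U_a(n_a;w_b^M)\qquad\text{for every }b.\tag{6.2}$$
Pass to a subsequence on which $w_b^M\to w_b$ for all $b$. Then $\Delta_b(w_b)\ge\varepsilon$.

By (6.2), $n_a\ge\varepsilon M\to\infty$ and $\log U_a(n_a;w_a^M)\le\log n_a=o(n_a)$. We may therefore apply Lemma 2(b) to each factor in (6.2) for which $I_a(w_a,w_b)>0$. The other factors are at least 1. This gives
$$\log n_b\ge(1-o(1))\sum_{a\preceq b}n_aI_a(w_a,w_b).\tag{6.3}$$

Draw an arrow $a\to b$ whenever $a\preceq b$ and $I_a(w_a,w_b)>0$. By (6.3), there is $c>0$ such that, for large $M$,
$$\log n_b\ge cn_a\qquad\text{whenever }a\to b.\tag{6.4}$$
Sample sizes thus increase strictly along arrows, so the graph has no directed cycle.

Let $e(a)$ be the largest number of arrows in a path starting at $a$. Put $e^*=\max_ae(a)$ and $h(a)=e^*-e(a)$. Then $(w,h)$ is an $\varepsilon$-ladder of height $e^*$. Hence $d\le e^*<\infty$, which proves the first assertion.

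If $a\to b$ and $j\ge1$, then (6.4) gives $\log^{(j+1)}n_b\ge\log^{(j)}n_a-O(1)$. Following a path of $d-1$ arrows, we obtain
$$\log^{(d)}\tau(M)\ge\log n_b-O(1)\qquad\text{whenever }e(b)\ge d-1.\tag{6.5}$$

Suppose that $e^*>d$. Then there are arrows $a\to a'\to b$ with $e(b)\ge d-1$. By (6.4), $\log n_b\ge c\exp(c\varepsilon M)$, and (6.5) contradicts $\kappa<\infty$.

Therefore $e^*=d$ and the ladder is minimal. Every job $b$ on level 1 has $e(b)=d-1$. Moreover, (6.2) and lower semicontinuity give $\liminf n_a/M\ge y_a(w_a)$. Combining (6.3) with (6.5) and maximizing over level 1 yields $\kappa\ge H(\mathbf y(w);w,h)$. This is positive by (2.6). $\Box$

### 6.1 Finite parameter space

Take $\mathbf y=\mathbf 1$, and take $\varepsilon$ below every positive $\Delta_a(\theta)$. If $d<\infty$, Lemma 3 shows that $\tau(AL)>N$ for a sufficiently large constant $A$ and all large $N$. If $d=\infty$, take a fixed $M$ with $\tau(M)=\infty$. In both cases (6.1) proves Theorem 2(a).

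There are only finitely many minimal ladders, so (3.2) is feasible by (2.6). Its constraints are closed and involve only coordinates with $\Delta_a(\theta)>0$, so its minimum is attained. Every function on a finite set is continuous. The finite case of Theorem 2(c) is therefore contained in the lower semicontinuous case below.

### 6.2 Extension to infinite parameter space

We use the following diagonal choice twice. Suppose that for each $\varepsilon=1/j$ we have functions $\mathbf y^\varepsilon$ such that $\tau(M)>N$ for all $N\ge N_j$. Take $N_j$ strictly increasing, and use $\varepsilon=1/j$ when $N_j\le N<N_{j+1}$. For fixed $\theta$, the bound (6.1) then holds for all inferior jobs once $N$ is large.

With $\mathbf y^\varepsilon=\mathbf 1$ and $M=\omega_NL$, Lemma 3 supplies the $N_j$. This proves Theorem 2(b).

For (c), it suffices to find finite, nonnegative, lower semicontinuous functions $\mathbf z^\varepsilon(\theta)$ such that
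$$H(\mathbf z^\varepsilon(\theta);w,h)\ge1\quad\text{for every minimal $\varepsilon$-ladder with root }\theta,\tag{6.6}$$
$$\lim_{\varepsilon\to0}\sum_a\Delta_a(\theta)z_a^\varepsilon(\theta)=z(\theta)<\infty.\tag{6.7}$$
Indeed, take $\mathbf y^\varepsilon=\mathbf z^\varepsilon+\varepsilon\mathbf 1$ and $M=L$. The function $H$ involves only the coordinates on level 0, where the witness is the root. Hence (6.6) gives $H(\mathbf y^\varepsilon(w);w,h)>1$ for every minimal $\varepsilon$-ladder. By Lemma 3, $\kappa>1$, so $\tau(L)>N$ for large $N$.

The diagonal choice, (6.1) and (6.7) now give $\limsup R_N(\theta)/L\le z(\theta)$ for all $\theta$. In particular (3.1) holds, and Theorem 1(b) yields (4.2).

If (3.2) has lower semicontinuous solutions, take them as $\mathbf z^\varepsilon$.

Now assume C5. For $k<m$ with $\Lambda_k\neq\emptyset$, let $\psi_k(\theta,\mathbf z)$ be the left side of (3.3). It is jointly continuous, and it is concave and positively homogeneous in $\mathbf z$. Put
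$$g_k(\theta)=\min_{i(a)\le k}\Delta_a(\theta),\qquad \chi_k(\theta)=\min\{1,(2g_k(\theta)/\varepsilon-1)^+\}.$$
By Proposition 1, $\Lambda_k$ lies in the compact set $\{g_k=0\}$. Hence $\psi_k(\theta,\mathbf 1)>0$ whenever $g_k(\theta)>0$. In particular, $z(\theta)<\infty$.

Define $\mathbf z^\varepsilon(\theta)$ as the unique minimizer of
$$\sum_a\Delta_a(\theta)z_a+\varepsilon\|\mathbf z\|^2\quad\text{subject to }\mathbf z\ge0\text{ and }\psi_k(\theta,\mathbf z)\ge\chi_k(\theta)\text{ for all }k.$$
For $\eta>0$, the vector $\mathbf z^\varepsilon(\theta)+\eta\mathbf 1$ is feasible throughout a neighborhood of $\theta$. This is because the $k$th constraint is strict at $\theta$ if $g_k(\theta)>0$, while $\chi_k$ vanishes near $\theta$ otherwise.

Consequently, if $\theta_j\to\theta$, the vectors $\mathbf z^\varepsilon(\theta_j)$ are bounded, and each of their limit points is feasible and optimal at $\theta$. By uniqueness, $\mathbf z^\varepsilon$ is continuous.

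Section 7.3 shows that level 0 of a minimal ladder consists of groups $1,\ldots,k$, and that its constraint follows from $\psi_k\ge1$. For an $\varepsilon$-ladder with root $\theta$ we have $\chi_k(\theta)=1$, so (6.6) holds. For fixed $\theta$ and small $\varepsilon$, the feasible set above is exactly that of (3.3). This gives (6.7) and completes the proof of Theorem 2. $\Box$

## 7. Appendix

### 7.1 Proof of Lemma 1

We apply the change of measure of Lai and Robbins (1985) once for each job. Let $F$ be the event in the lemma, and put $\bar I=\max_{a,b}I_a(w_a,w_b)$ and $C=2\mathcal U\bar I$. Define
$$v_0=v_1=e^{(1-\delta/3)L},\qquad v_{k+1}=e^{(C+1)v_k}\quad(k\ge1).$$
By induction, $v_k$ is of smaller order than the $k$-fold exponential of $L$ for $k\ge1$. Thus $v_d=o(N)$.

For large $N$ there is therefore a first step $\sigma\le N$ at which $T_\sigma(b)>v_{h(b)}$ for some $b$. Let $G_b$ be the event that this job is $b$. By Markov's inequality,
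$$P_{w_b}(G_b)\le\frac{R_N(w_b)}{\Delta_b(w_b)\,v_{h(b)}}.\tag{7.1}$$

Put $n_a=T_{\sigma-1}(a)$. The log likelihood ratio of $P_w$ to $P_{w_b}$ for the observations before step $\sigma$ is
$$\Gamma_b=\sum_a\ell_a(n_a;w_a,w_b).$$
Terms with $I_a(w_a,w_b)=0$ vanish almost surely. By (2.2), there is a $P_w$-a.s. finite variable $Y$, depending on the chains but not on $N$, such that for all $b$,
$$\Gamma_b\le(1+\delta/3)\sum_an_aI_a(w_a,w_b)+Y.$$

On $G_b$ we have $n_a=0$ unless $a\preceq b$. By (2.3), only jobs with $h(a)<h(b)$ then contribute to the sum. They satisfy $n_a\le\min\{v_{h(a)},T_N(a)\}$. Hence $\Gamma_b\le u_{h(b)}+Y$ on $F\cap G_b$, where
$$u_0=u_1=(1-2\delta/3)L,\qquad u_k=Cv_{k-1}\quad(k\ge2).$$

The event $G_b$ is decided before the observation at step $\sigma$ is taken. Wald's likelihood ratio identity therefore gives
$$\begin{aligned}P_w(F\cap G_b\cap\{Y\le\delta L/6\})&\le P_w(G_b\cap\{\Gamma_b\le u_{h(b)}+\delta L/6\})\\ &\le e^{u_{h(b)}+\delta L/6}P_{w_b}(G_b).\end{aligned}$$
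For large $N$, we have $e^{u_k}/v_k\le e^{-\delta L/3}$ for all $k\le d$. By (7.1), the last bound is at most $e^{-\delta L/6}R_N(w_b)/\Delta_b(w_b)$, which tends to 0. Summing over $b$ and using $P_w\{Y>\delta L/6\}\to0$ proves the lemma. $\Box$

### 7.2 Proof of Theorem 1

By irreversibility, $T_N(b)$ depends only on the randomization and the chains of jobs $a\preceq b$. If $h(b)=0$, then (2.4) shows that these chains have the same law under $P_w$ and $P_{w_b}$.

(a) Fix a minimal ladder. Let $\Theta_0$ be its set of witnesses, and let $\Delta=\min_a\Delta_a(w_a)$. By the preceding observation,
$$\sum_{h(b)=0}E_wT_N(b)\le\mathcal U\Delta^{-1}\max_{\theta\in\Theta_0}R_N(\theta).$$
If $d=0$, the left side equals $N$.

If $d\ge1$, consider any subsequence on which the maximum is $O(L)$. Lemma 1 with $\delta=1/2$ shows that the left side is at least $(1-o(1))L/(2\bar I)$. We may take $c=\Delta/(2\mathcal U\bar I)$.

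(b) We may assume $z(\theta)>0$. Let $0<c<z(\theta)$, and retain only the coordinates with $\Delta_a(\theta)>0$. The set
$$Z=\Big\{\mathbf z\ge0:\sum_a\Delta_a(\theta)z_a\le c\Big\}$$
is compact. It is covered by the relatively open sets $\{H(\cdot\,;w,h)<1-\delta\}$, as $\delta$ ranges over $(0,1)$ and $(w,h)$ over the minimal ladders with root $\theta$. Choose a finite subcover.

For each of its ladders, apply (2.4) to a level-0 job in the last group that has one. This shows that $H(\mathbf T_N;w,h)$ has the same law under $P_w$ and $P_\theta$. Lemma 1 now gives $P_\theta\{\mathbf T_N/L\in Z\}\to0$. Hence $\liminf R_N(\theta)/L\ge c$, and we let $c\uparrow z(\theta)$. $\Box$

### 7.3 Proof of Proposition 1

Under C5, condition (2.3) says that $h(a)<h(b)$ whenever $a\preceq b$ and $w_a\ne w_b$. The witness is therefore constant on each group.

The maximal runs of groups with a common witness are inferior intervals, and all levels in one run are below all levels in the next. Hence a ladder of height $n$ has at most $n+1$ runs. Conversely, a partition into $n+1$ inferior intervals gives a ladder of height $n$, with one interval on each level. This proves the formula for $d$. It also shows that the minimal ladders are exactly the partitions into $d+1$ inferior intervals, placed in order on levels $0,\ldots,d$, with one witness for each interval.

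The interval $\{1,\ldots,m\}$ is not inferior, since otherwise $d$ intervals would suffice. Thus $\ell\le m$ for every $\theta$.

Let a minimal ladder begin with the intervals $\{1,\ldots,k\}$ and $\{k+1,\ldots,m'\}$, with witnesses $\theta$ and $\lambda$. Then $k<\ell\le m\le m'$, so $\lambda\in\Lambda_k$. Moreover,
$$H(\mathbf z;w,h)=\sum_{i(a)\le k}z_aI_a(\theta,\lambda).$$
Conversely, every $k<\ell$ and $\lambda\in\Lambda_k$ arise in this way with $m'=m$. $\Box$

### 7.4 Proof of Lemma 2

We drop the job index. The first step is a standard type of concentration bound, which we prove in order to have constants uniform in $\theta$.

**Lemma 4.** *Let $f(x,y)$ be bounded and measurable, with stationary mean $\bar f(\theta)$, and let $S_n=\sum_{t=1}^nf(X_{t-1},X_t)$. Then $\bar f$ is continuous. For each $\eta>0$ there are $c,C>0$ such that, for all $\theta$ and $n$,*
$$P_\theta\{|S_n-n\bar f(\theta)|>\eta n\}\le Ce^{-2cn}.$$

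*Proof.* We may assume $|f|\le1/2$ and $\eta\le1$. Write $E_x$ for expectation under $\theta$ from the initial state $x$. By C3,
$$|E_xf(X_t,X_{t+1})-\bar f(\theta)|\le K\rho^tV(x),\qquad t\ge1.\tag{7.2}$$
For fixed $x$ and $t$, the expectation is continuous in $\theta$ by C2 and Scheffé's lemma. Hence $\bar f$ is a uniform limit of continuous functions.

Let $Z_n=S_n-n[\bar f(\theta)+\eta/2]$, whose increments are at most 2 in absolute value. By (7.2),
$$E_xZ_k/k\le-\eta/2+K'V(x)/k,\qquad K'=1+K/(1-\rho).$$
Put $u=\eta/32$, $\beta=\eta/(16K)$ and $W=1+\beta uV$. Choose $k$ so that $K'/k+2\beta K\rho^k\le\beta$.

We have $e^{uZ_k/k}\le1+uZ_k/k+4u^2$ and $e^{uZ_k/k}\le2$. Together with C3, these give
$$\begin{aligned}E_x[e^{uZ_k/k}W(X_k)]&\le1-\frac{u\eta}2+\frac{uK'V(x)}k+4u^2+2\beta uK[1+\rho^kV(x)]\\&\le W(x).\end{aligned}$$
Iterating over blocks of length $k$, and bounding the contribution of an incomplete block by the factor 2, yields $E_\theta e^{uZ_n/k}\le2\int W\nu\,dQ$ for all $n$. Markov's inequality now bounds $P_\theta\{Z_n>\eta n/2\}$ as required. Apply the same argument to $-f$. $\Box$

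*Construction.* Take $\theta'$ and $\lambda'$ in a countable dense subset of $\Theta$, a relatively open ball $B$ with center $\lambda'$ and rational radius, and an integer $q\ge2$. Define the bounded function
$$f(x,y)=\log\Big[\frac1q+\Big(1-\frac1q\Big)\min\Big\{q,\ \frac{p(x,y;\theta')}{\sup_{\lambda\in B}p(x,y;\lambda)}\Big\}\Big].\tag{7.3}$$
Enumerate the resulting triples as $(f_j,B_j,q_j)$, $j\ge1$, and let $S_{jn}$ be the partial sums of $f_j$. Let $c_j,C_j$ be the constants of Lemma 4 for $f_j$ and $\eta=1/q_j$. For $n\ge1$, set
$$U(n;\lambda)=1+\sum_j\gamma_j\Big[e^{c_jn}\,\mathbf 1_{\{|S_{jn}-n\bar f_j(\lambda)|>n/q_j\}}+e^{(1-1/q_j)S_{jn}}\,\mathbf 1_{\{\lambda\in B_j\}}\Big],\tag{7.4}$$
where $\gamma_j=2^{-j}\big/\big(C_j\sum_{n\ge1}e^{-c_jn}+q_j\big)$.

This is jointly lower semicontinuous in $\lambda$ and $(S_{jn})_{j\ge1}$. The minimum of the right side of (4.1) over the compact set $\{\Delta_a\ge\varepsilon\}$, when that set is nonempty, is therefore attained and measurable. Thus $\phi^*$ is well defined.

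*Proof of (a).* By Lemma 4, the supremum over $n$ of the first term in brackets has expectation at most $C_j\sum_ne^{-c_jn}$.

If $\lambda\in B_j$, then $\int e^{f_j(x,y)}p(x,y;\lambda)Q(dy)\le1$. Hence $e^{S_{jn}}$ is a nonnegative $P_\lambda$-supermartingale starting at 1, and $P_\lambda\{\sup_ne^{S_{jn}}>x\}\le1/x$. Integrating this tail shows that the supremum of the second term has expectation at most $q_j$. The choice of $\gamma_j$ gives (a).

*Proof of (b).* Fix $q$. Let $J_q$ be the stationary mean under $\theta$ of (7.3), with the density ratio replaced by $p(x,y;\theta)/p(x,y;\lambda)$. Then
$$J_q\ge\log(1-1/q)+E_{\pi^\theta}\min\{\log q,\ \ell(1;\theta,\lambda)\},$$
so $\liminf_{q\to\infty}J_q\ge I(\theta,\lambda)$.

Let $\theta'\to\theta$ in (7.3), and let $B$ shrink to $\lambda$ while containing it. By C2 and bounded convergence, there is a $j$ with $q_j=q$, $\lambda\in B_j$ and $\bar f_j(\theta)\ge J_q-1/q$.

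Since $\log U(n_k;\theta_k)=o(n_k)$, the first indicator in the $j$th term of $U(n_k;\theta_k)$ vanishes for large $k$. By the continuity of $\bar f_j$,
$$\liminf_kS_{jn_k}/n_k\ge J_q-2/q.$$
For large $k$ we also have $\lambda_k\in B_j$. The second term in (7.4) then gives
$$\liminf_kn_k^{-1}\log U(n_k;\lambda_k)\ge(1-1/q)(J_q-2/q).$$
Letting $q\to\infty$ proves (b). $\Box$
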